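# Objective Bayesian Nets from Consistent Datasets: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the algorithm OBN-cDS of Landes and Williamson (2022), which is designed to build a Bayesian net for the maximum entropy function that fits several consistent datasets. Their main correctness theorem is false as stated: it fails on three binary variables. We give a short proof of a corrected version. One entropy comparison identifies the output of the algorithm on every consistent input, and a shortest-path argument shows that this output is correct whenever the variables of each dataset form a convex set in the triangulated graph. After one small amendment to the algorithm, the published hypotheses yield the published conclusions in full. The proof uses neither Lagrange multipliers nor positivity. We also give a short proof, at full strength, of their theorem that reduces a class of these problems to the roots of one polynomial.

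## 1. Introduction

Datasets that measure overlapping sets of variables usually leave the joint distribution open. The objective Bayesian selects the function $P^\dagger$ of greatest entropy among those that fit the data. A Bayesian net that represents $P^\dagger$ is called an *objective Bayesian net* (OBN).

Landes and Williamson (2022), henceforth LW, propose to find an OBN by learning a Markov network $\mathcal G_i$ from each dataset, triangulating and orienting the union of these graphs, and fitting parameters. Their main result has one hypothesis besides consistency: each dataset distribution satisfies the independencies of its $\mathcal G_i$. It concludes that $P^\dagger$ satisfies the independencies of the resulting directed graph (their Theorem 3) and that the algorithm returns an OBN (their Theorem 10).

Both conclusions can fail, so no proof of the printed statement is possible. We prove the statement for an amended algorithm, and we characterise the inputs on which the original algorithm succeeds.

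Section 2 discusses earlier work. Section 3 gives the counterexample and the main proof. Section 4 gives the amendment. Section 5 treats LW's Theorem 24, which is true and which has the longest proof in their paper.

The contributions are (a) a counterexample to the published correctness theorem, (b) an exact description of what OBN-cDS computes, (c) an elementary correctness proof for the amended algorithm, and (d) a proof of the algebraic theorem without matrix calculations. No result of LW is used in any proof.

## 2. Related Work

The arguments below draw on three bodies of work.

First, there is the classical device of replacing a distribution by a product of its own conditionals, which retains chosen marginals and cannot lower entropy. For trees it appears in Chow and Liu (1968). Goldman and Rivest (1988), Malvestuto (1989) and Jiroušek (1991) use decomposable models to compute maximum entropy functions. Csirmaz (2025, §7) derives conditional independencies of such functions by an entropy comparison, and Lauritzen and Zwiernik (2026) extend the chordal theory to density operators. When every $\mathcal G_i$ is complete, this device gives the simplest proof of LW's Theorem 3 that we know. Proposition 5 is a version of it and is not new. It does not by itself handle incomplete $\mathcal G_i$ or the parameter step of OBN-cDS.

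Second, our convexity condition is the collapsibility criterion of Asmussen and Edwards (1983); see also Madigan and Mosurski (1990) and Heng et al. (2025). Proposition 8 is a form of their sufficiency result, which we prove directly. Our amendment repeats the operation used to form marginal graphs (Castillo et al., 1998). Proposition 10 rests on the known fact that minimal triangulations respect clique separators (cf. Tarjan, 1985). Massa and Lauritzen (2010) study the broader problem of combining graphical models on overlapping domains.

Third, the polynomial equation of Section 5 is due to Bartlett (1935) for three variables. Good (1963) linked maximum entropy to the vanishing of interactions in multidimensional tables. Teuscher (2021) and Fontana et al. (2026) give recent accounts of the one-parameter family of three-way tables. Section 5 follows this classical idea and claims no improvement on it. Its purpose is to show that the idea gives all of LW's Theorem 24, including boundary cases, in a few lines.

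We know of no earlier correction to LW's Theorems 3 and 10, although their Example 11 already observes that the output can lose a learned independence.

## 3. The General Algorithm

### 3.1 Notation

**Definition 1 (Data and Entropy).** Dataset $DS_i$, for $1\le i\le h$, has distribution $P_i^*$ on a finite set $V_i$ of finite-valued variables. Let $V=\bigcup_iV_i$ and $n=|V|$. Let $\mathbb E$ be the set of probability functions on $V$ whose marginal on each $V_i$ is $P_i^*$. We assume throughout that the data are *consistent*, meaning $\mathbb E\ne\emptyset$. A set of variables is *measured* if it lies in some $V_i$. By consistency it then has an unambiguous data distribution, written $P^*$.

The entropy $H(P)=-\sum_vP(v)\log P(v)$ is continuous and strictly concave, so it has a unique maximiser on any non-empty compact convex set of probability functions. $P^\dagger$ is the maximiser on $\mathbb E$. We also use the chain rule for entropy and the fact that further conditioning cannot increase entropy (Cover and Thomas, 2006, Chapter 2).

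**Definition 2 (Graphs and Nets).** A probability function is *Markov* for an undirected graph if $X\perp\!\!\!\perp Y\mid Z$ whenever $Z$ separates $X$ from $Y$.

Given a directed acyclic graph $\mathcal H$, order the variables so that all arrows point forwards. Write $Pre(A)$ for the variables before $A$, $Par(A)$ for its parents, and $Fam(A)=\{A\}\cup Par(A)$ for its *family*. A *net* on $\mathcal H$ gives each $A$ a table of probabilities conditional on $Par(A)$. We identify the net with the product $Q$ of its tables. Summing out later variables shows that the table of $A$ equals $Q(A\mid Pre(A))$ wherever the latter is defined. A net satisfies all independencies represented by D-separation in $\mathcal H$ (Pearl, 1988, §3.3).

### 3.2 Overview and a Counterexample

In this notation, OBN-cDS runs as follows.

> **Input:** consistent datasets $DS_1,\dots,DS_h$.
>
> 1) Learn an undirected graph $\mathcal G_i$ on each $V_i$.
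> 2) Put $\mathcal G=\bigcup_i\mathcal G_i$.
> 3) Take a minimal triangulation $\mathcal T$ of $\mathcal G$.
> 4) Orient $\mathcal T$ using maximum cardinality search, obtaining $\mathcal H$.
> 5) Choose the tables.
>    - a) If $Fam(A)$ is measured, use $P^*(A\mid Par(A))$, taken to be uniform where undefined.
>    - b) Choose the remaining tables to maximise the entropy of the net. For each remaining $A$, require agreement with $P^*$ on all measured subsets of $Fam(A)$ that contain $A$.
>
> **Output:** the resulting net on $\mathcal H$.

Step 5b is LW's problem (4)–(7), solved to global optimality. They list only the maximal such subsets, which is equivalent.

The proofs in Sections 3.3 and 3.4 use just two features of Steps 2–4. One is that $\mathcal T$ contains each $\mathcal G_i$. The other is the standard property of the acyclic orientation obtained from maximum cardinality search on a triangulated graph (Tarjan and Yannakakis, 1984):

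$$\text{any two parents of a variable are adjacent.}\tag{1}$$

Thus every family is complete in $\mathcal T$. Conversely, every non-empty complete set lies in the family of its last member.

**Example 3 (Failure of the Published Theorem).** Let $A,B,C$ take values $\pm1$. Let three datasets have the pairwise marginals of the strictly positive function

$$P(abc)=\frac{3+ab+bc}{24}.$$

The data are consistent, each variable is uniform, and

$$P^*(A=B)=P^*(B=C)=\tfrac23,\qquad P^*(A=C)=\tfrac12 .$$

So $A$ and $C$ are independent, and the other two pairs are dependent. The graphs that represent these facts exactly are the edge $A-B$, the edge $B-C$, and the edgeless graph on $\{A,C\}$.

Their union is the path $A-B-C$, which is its own unique minimal triangulation. By (1), $\mathcal H$ has no collider at $B$, so it represents $A\perp\!\!\!\perp C\mid B$. Any $Q$ that has this independence and fits the first two datasets satisfies

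$$Q(A=C)=\left(\tfrac23\right)^2+\left(\tfrac13\right)^2=\tfrac59\ne\tfrac12 .$$

Hence no member of $\mathbb E$ satisfies the independencies of $\mathcal H$. LW's Theorems 3 and 10 both fail, however ties are broken.

The faulty step follows the proof of Theorem 34 in their Appendix A. That theorem concerns the graph in which each $V_i$ is complete, and its conclusion is then transferred to $\mathcal G$ without proof. The example shows that an edge absent from a marginal model may still be needed in the joint model.

### 3.3 Determining the Output

**Definition 4 (Local Constraints).** A set is *local* if it is both measured and complete in $\mathcal T$. Let $\mathbb L\supseteq\mathbb E$ be the compact convex set of probability functions on $V$ that agree with $P^*$ on every local set.

**Proposition 5 (Projection).** *Given $P$ on $V$, let $\hat P$ be the net on $\mathcal H$ with tables $P(A\mid Par(A))$, uniform where undefined. Then $\hat P$ agrees with $P$ on every complete set, and $H(\hat P)\ge H(P)$.*

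**Proof:** Use induction on the last member $A$ of the complete set, the empty set being trivial. By (1) and induction, the two functions agree on $Par(A)$. Multiplying by the table of $A$ gives agreement on $Fam(A)$, which contains the set. The chain rule now gives

$$H(\hat P)=\sum_AH_P(A\mid Par(A))\ \ge\ \sum_AH_P(A\mid Pre(A))=H(P).\qquad\blacksquare$$

**Theorem 6 (Output of OBN-cDS).** *Whatever graphs are learned in Step 1, the output represents the function $R$ of maximum entropy in $\mathbb L$. It is therefore an OBN if and only if it agrees with every $P_i^*$.*

**Proof:** Call a net *admissible* if it has the tables of Step 5a and meets the constraints of Step 5b. By Proposition 5, $\hat R\in\mathbb L$ and $H(\hat R)\ge H(R)$, so $\hat R=R$. The net $\hat R$ is admissible because Steps 5a and 5b refer only to local sets.

It remains to show that every admissible net $Q$ lies in $\mathbb L$. Let $C$ be local, and use induction on its last member $A$. If $Fam(A)$ is not measured, Step 5b makes $Q$ agree with $P^*$ on $C$. If $Fam(A)$ is measured, then $Par(A)$ is local, so $Q$ agrees with $P^*$ there by induction. The table from Step 5a extends this agreement to $Fam(A)\supseteq C$.

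So Step 5 returns $R$. Since $\mathbb E\subseteq\mathbb L$, we have $R=P^\dagger$ exactly when $R\in\mathbb E$. ■

### 3.4 Correctness

We now need a condition under which agreement on local sets forces agreement on a whole dataset.

**Definition 7 (Convex Set).** A set $U$ is *convex* in an undirected graph if any two distinct members of $U$ that are joined by a path whose interior avoids $U$ are adjacent.

A chordless path with both ends in a convex set stays in that set, since any excursion would produce a chord. In Example 3, the set $\{A,C\}$ is not convex.

**Proposition 8 (Agreement).** *Let $U$ be convex in $\mathcal T$. Let $Q$ be a net on $\mathcal H$, and let $P$ be a probability function on $U$ that is Markov for the induced graph $\mathcal T[U]$. If $Q$ and $P$ agree on the complete subsets of $U$, then they agree on $U$.*

**Proof:** First, $Q$ is Markov for $\mathcal T$. Indeed, for any set $Z$, each family is complete and so meets at most one component of $\mathcal T-Z$. Once the values of $Z$ are fixed, $Q$ is therefore a product of functions of the separate components.

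Now fix $A\in U$, and put $Z=U\cap Par(A)$ and $Y=(U\cap Pre(A))\setminus Z$. We claim that $Z$ separates $A$ from $Y$ in $\mathcal T$, and hence in $\mathcal T[U]$.

If not, take a shortest path from $A$ to $Y$ that avoids $Z$. It is chordless, so it lies in $U$. Its second vertex is in $U\setminus Z$, so its first arrow points away from $A$. No two of its arrows collide, since (1) would then supply a chord. It is therefore a directed path from $A$ to an earlier variable, which is impossible.

Thus both functions satisfy $A\perp\!\!\!\perp Y\mid Z$, and they agree on the complete set $\{A\}\cup Z$. Suppose inductively that they agree on $Y\cup Z=U\cap Pre(A)$. If $P(yz)>0$, then

$$Q(ayz)=Q(yz)\,Q(a\mid z)=P(yz)\,P(a\mid z)=P(ayz).$$

If $P(yz)=0$, then $Q(ayz)=P(ayz)=0$. Induction along $U$ completes the proof. ■

**Theorem 9 (Correctness under Convexity).** *Suppose that each $P_i^*$ is Markov for $\mathcal G_i$ and each $V_i$ is convex in $\mathcal T$. Then the output represents $P^\dagger$. In particular, $P^\dagger$ satisfies the independencies represented by $\mathcal H$.*

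**Proof:** Adding edges only removes separations, so $P_i^*$ is Markov for $\mathcal T[V_i]$. By Theorem 6, the output agrees with $P_i^*$ on the complete subsets of $V_i$. By Proposition 8, it agrees with $P_i^*$ on $V_i$. By Theorem 6 again, it represents $P^\dagger$. ■

## 4. The Amended Algorithm

Convexity can always be arranged by inserting one step before the triangulation.

> 2′) While some $V_i$ has two non-adjacent members that are joined in $\mathcal G$ by a path whose interior avoids $V_i$, add the edge between them to $\mathcal G$.

At most $\binom n2$ edges are added, and each is found by computing the components of the graphs $\mathcal G-V_i$. The step therefore takes polynomial time. By induction, each added edge belongs to every supergraph of the original $\mathcal G$ in which all the $V_i$ are convex. So Step 2′ produces the least such supergraph.

**Proposition 10.** *A set $U$ that is convex in $\mathcal G$ is convex in every minimal triangulation $\mathcal T$ of $\mathcal G$.*

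**Proof:** Let $K$ be a component of $\mathcal G-U$, and let $S$ be its set of $\mathcal G$-neighbours in $U$. By convexity, $S$ is complete. Delete from $\mathcal T$ all edges between $K$ and $L=V\setminus(K\cup S)$. The resulting graph still contains $\mathcal G$.

It is also still triangulated. A cycle within $K\cup S$ or within $L\cup S$ keeps its chords. A cycle that meets both $K$ and $L$ passes through two non-consecutive vertices of $S$, and these are adjacent.

By minimality, no edge was deleted. This holds for every $K$. So a path in $\mathcal T$ with ends in $U$ and non-empty interior outside $U$ has its interior in a single $K$. Its ends lie in the corresponding $S$ and are adjacent. ■

**Corollary 11 (Correctness of the Amended Algorithm).** *Let the datasets be consistent, and let each $P_i^*$ be Markov for $\mathcal G_i$. With Step 2′ included, and for all choices in Steps 3 and 4, $P^\dagger$ satisfies the independencies represented by $\mathcal H$ and the output is an OBN.*

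**Proof:** $\mathcal T$ contains every $\mathcal G_i$, and every $V_i$ is convex in $\mathcal T$ by Proposition 10. Apply Theorem 9. ■

These are the hypotheses and conclusions of LW's Theorems 3 and 10, with arbitrary finite arities and with zero probabilities allowed.

The same proof validates an optional variant that LW introduce for efficiency in their §4.3. Within each $V_i$, that variant joins all variables that also occur in another dataset. Every edge of the resulting graph is measured, so any member of $V_i$ with a neighbour outside $V_i$ is one of these shared variables. Each $V_i$ is therefore convex.

The next result shows that every failure of convexity gives rise to a counterexample. Its proof is in Appendix A.

**Proposition 12 (Sharpness).** *Let $U$ be a non-convex set in a triangulated graph $\mathcal T$. There are consistent datasets, one on $U$ and one on each maximal clique, each Markov for the subgraph that its variables induce, such that the unamended algorithm run with these subgraphs does not reproduce the dataset on $U$.*

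## 5. An Algebraic Solution

LW's Theorem 24 concerns $N\ge3$ binary variables $V=\{A_0,\dots,A_{N-1}\}$, where every set of $N-1$ variables is measured and $A_0$ is a child of all the others. It says that the tables of $P^\dagger$ can be obtained from Step 5a and the roots in $[0,1]$ of an efficiently computable polynomial of degree $2^{N-1}-1$.

Step 5a supplies the tables of $A_1,\dots,A_{N-1}$, whose families omit $A_0$. If $V$ itself is measured, it supplies the table of $A_0$ too. Otherwise that table is obtained by division from the values of $P^\dagger$, which the next theorem provides. The theorem also identifies the required root.

Write states as $v\in\{0,1\}^N$, and call $v$ *even* or *odd* according to its number $|v|$ of ones.

**Theorem 13.** *Suppose that $V$ consists of $N\ge2$ binary variables and that the measured sets are exactly its proper subsets. In $O(4^N)$ arithmetic operations one can compute numbers $c_v$, an interval $[\alpha,\beta]\subseteq[0,1]$, and a monic polynomial $\mathcal P$ of degree $2^{N-1}-1$, such that $\mathcal P$ has exactly one root $x^*$ in $[\alpha,\beta]$ and*

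$$P^\dagger(v)=c_v+(-1)^{|v|}x^*\quad\text{for all }v.$$

**Proof:** The data prescribe precisely the sums $P(u)+P(v)=m_{uv}$ along the edges $uv$ of the cube $\{0,1\}^N$. Set $c_{\mathbf 0}=0$. For $v\ne\mathbf 0$ set $c_v=m_{uv}-c_u$, where $u$ is $v$ with its first one changed to zero. By induction on $|v|$, every $P\in\mathbb E$ has the form

$$P_x(v)=c_v+(-1)^{|v|}x,\qquad x=P(\mathbf 0).$$

The edge sums and the total mass of $P_x$ do not depend on $x$. By consistency they are correct for one $x$, so they are correct for all $x$. Hence $\sum_vc_v=1$, and $P_x\in\mathbb E$ exactly when $P_x\ge0$, that is, when

$$\alpha:=\max_{v\text{ even}}(-c_v)\ \le\ x\ \le\ \min_{v\text{ odd}}c_v=:\beta .$$

This interval is non-empty, and it lies in $[0,1]$ because $x=P_x(\mathbf 0)$. Put

$$f(x)=\prod_{v\text{ even}}(c_v+x),\qquad g(x)=\prod_{v\text{ odd}}(c_v-x),\qquad \mathcal P=f-g .$$

Each product has $2^{N-1}$ factors, an even number. So the leading terms cancel, and the next coefficient of $\mathcal P$ is $\sum_vc_v=1$.

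Note that $f(\alpha)=g(\beta)=0$. If $\alpha=\beta$, this point is a root and gives the only member of $\mathbb E$. Otherwise, on $[\alpha,\beta]$, $f$ increases strictly from zero and $g$ decreases strictly to zero, so they meet at exactly one point $x^*$. On $(\alpha,\beta)$,

$$\frac{d}{dx}H(P_x)=\log\frac{g(x)}{f(x)},$$

which is positive before $x^*$ and negative after it. Thus $P_{x^*}=P^\dagger$.

Computing the $c_v$ takes $2^N-1$ subtractions. Expanding $f$ and $g$ one factor at a time takes $O(4^N)$ operations. ■

**Computational Complexity.** The input contains $N2^{N-1}$ marginal probabilities, so the number of operations is at most quadratic in the number of input values.

## 6. Concluding Remarks

OBN-cDS maximises entropy subject to those data constraints that lie within cliques of its triangulated graph. The published hypothesis does not ensure that the other constraints follow. Convexity does ensure this, and it can be imposed in polynomial time. The correctness proof then consists of an entropy comparison, a shortest-path argument and inductions along the variable order.

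Two questions remain. (i) How much does Step 2′ reduce the efficiency savings reported by LW? (ii) For which fixed collections $V_1,\dots,V_h$ and graphs $\mathcal G_i$ is the unamended algorithm correct on all data satisfying the Markov hypothesis? Proposition 12 does not settle this, because it chooses the accompanying datasets. For instance, a non-convex $V_i$ is harmless if it lies inside a convex $V_j$.

## Appendix A. Proof of Proposition 12

Choose a shortest path $W_0,\dots,W_m$ that joins two non-adjacent members of $U$ and has its interior outside $U$. It is chordless, and $m\ge2$. Let all $n$ variables take values $\pm1$, put $\varepsilon=1/(m+1)$, and define two positive probability functions

$$P(v)=2^{-n}\Big(1+\varepsilon\sum_{j=1}^m w_{j-1}w_j\Big),\qquad P'(v)=2^{-n}\prod_{j=1}^m(1+\varepsilon w_{j-1}w_j).$$

Take as data the marginals of $P$ on $U$ and on the maximal cliques. These are rational, so finite datasets realise them. Every edge of the path has an end outside $U$, so $P$ is uniform on $U$. Each dataset is thus Markov for its induced subgraph, and the union of these subgraphs is $\mathcal T$.

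Expand $P'-P$ using $w_j^2=1$. Each monomial comes from at least two path edges, so it contains two non-consecutive path vertices, namely the outermost ends of those edges. A complete set omits one of these two vertices, and summing over that vertex removes the monomial. Hence $P'$ and $P$ agree on all complete sets.

Every complete set is measured, so by Theorem 6 the output also agrees with $P$ on all complete sets. As a product of functions on edges, $P'$ is Markov for $\mathcal T$, by the argument that opens the proof of Proposition 8. That proposition, applied to the convex set $V$, shows that the output is $P'$. But $W_0W_m$ has expectation $\varepsilon^m$ under $P'$ and expectation $0$ in the dataset on $U$. ■

## References

Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika*, 70:567–578.

Bartlett, M. S. (1935). Contingency table interactions. *Supplement to the Journal of the Royal Statistical Society*, 2:248–252.

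Castillo, E., Ferrándiz, J., and Sanmartín, P. (1998). Marginalizing in undirected graph and hypergraph models. In *Proceedings of UAI*. arXiv:1301.7366.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*. Wiley, 2nd edition.

Csirmaz, L. (2025). Exploring the entropic region. arXiv:2509.12439.

Fontana, R., Perrone, E., and Rapallo, F. (2026). Characterization of multi-way binary tables with uniform margins and fixed correlations. arXiv:2601.07369.

Goldman, S. A. and Rivest, R. L. (1988). A non-iterative maximum entropy algorithm. In *Uncertainty in Artificial Intelligence 2*, pages 133–148. North-Holland.

Good, I. J. (1963). Maximum entropy for hypothesis formulation, especially for multidimensional contingency tables. *Annals of Mathematical Statistics*, 34:911–934.

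Heng, P., He, S., Sun, Y., and Guo, J. (2025). Revisiting Madigan and Mosurski: Collapsibility via minimal separators. arXiv:2510.09024.

Jiroušek, R. (1991). Solution of the marginal problem and decomposable distributions. *Kybernetika*, 27:403–412.

Landes, J. and Williamson, J. (2022). Objective Bayesian nets for integrating consistent datasets. *Journal of Artificial Intelligence Research*, 74:393–458.

Lauritzen, S. and Zwiernik, P. (2026). The Markov marginal problem for density operators. arXiv:2605.19453.

Madigan, D. and Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika*, 77:315–319.

Malvestuto, F. M. (1989). Computing the maximum-entropy extension of given discrete probability distributions. *Computational Statistics and Data Analysis*, 8:299–311.

Massa, M. S. and Lauritzen, S. L. (2010). Combining statistical models. *Contemporary Mathematics*, 516:239–259.

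Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Tarjan, R. E. (1985). Decomposition by clique separators. *Discrete Mathematics*, 55:221–232.

Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13:566–579.

Teuscher, F. (2021). The quantification of Simpson's paradox and other contributions to contingency table theory. arXiv:2104.03200.
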